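# Shattered Samples and Donsker Classes of Sets: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Talagrand's theorem on Donsker classes of sets compares three measures of the size of a class $\mathscr C$: the probability that a random sample is shattered, the cardinal of the largest shattered subsample, and the number of traces on the sample. We give a short, self-contained proof under the original hypotheses (the measurability condition (M), and a doubling condition on the rate). The rearrangement inequality of the original proof is replaced by one double count, which compares the probabilities of shattering $k$ and $k-1$ points.

## 1. Introduction

Let $\mathscr C$ be a class of measurable subsets of a probability space $(\Omega,\Sigma,P)$, and let $x_1,x_2,\ldots$ be independent points of law $P$. The behavior of the empirical measure on $\mathscr C$ is closely tied to the way $\mathscr C$ cuts the sample. Let $\Delta_n$ be the number of traces of $\mathscr C$ on $\{x_1,\ldots,x_n\}$. Let $T_n$ be the largest cardinal of a subset of $\{x_1,\ldots,x_n\}$ that is *shattered*, that is, whose subsets are all traces of $\mathscr C$. Let $v_n$ be the probability that $x_1,\ldots,x_n$ are distinct and form a shattered set, and put $r_n=v_n^{1/n}$.

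Talagrand [11] proved, under a mild measurability condition, that $nr_n\to0$, $T_n/\sqrt n\to0$ and $(\ln\Delta_n)/\sqrt n\to0$ are equivalent, the last two limits being in probability. He proved the analogous statement for a general rate (Theorem 2 below). Together with work of Giné and Zinn [6], this gave him a characterisation of countable Donsker classes. Sauer's lemma [9] alone does not give the theorem, since it loses a logarithm between $T_n$ and $\ln\Delta_n$.

The difficult part is to deduce that $v_k$ is very small from the mere fact that $T_n$ is small with fair probability. In [11] this takes three stages. Families of finite sets are compressed to the left. The resulting inequality is carried over to product measures by discretisation and weak compactness. The rearranged set is then examined at all dyadic scales, with the help of the monotonicity of $(r_n)$ and a binomial estimate. We know of no other proof of the complete theorem.

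Here none of these steps is needed. Take a sample of size $n+k$, and fix one shattered $k$-set $J$ in it, if there is one. If the complement of a shattered $k$-set $S$ contains no large shattered set, then $S$ must contain a good part of $J$. On the other hand, the number of shattered $k$-sets through a given point of $J$ is at most the number of shattered $(k-1)$-sets. Taking expectations bounds $v_k$ in terms of $v_{k-1}$ (Theorem 3), and it remains to multiply these bounds.

The device of fixing one member of a family inside an enlarged random set, and observing that other members must overlap it, is borrowed. It comes from the work of Alweiss, Lovett, Wu and Zhang [2] on sunflowers, and of Frankston, Kahn, Narayanan and Park [5] and Park and Pham [8] on thresholds. It has been combined with a bound on the VC dimension in [3, 10], for a different problem. Our contribution is its one-point form for hereditary families (Lemma 5) and the application to shattering probabilities. For the passage from $r_n$ to $\Delta_n$ we keep the plan of [11], which is to count shattered sets, but shorten the computation by taking a single expectation.

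## 2. Notations and Results

We write $P'=P^{\mathbb N}$, and $E$ for the corresponding expectation. The class $\mathscr C$ is assumed nonempty, and $v_0=1$. The following measurability hypothesis is that of [11]. It holds for all countable classes.

**Definition 1.** The class $\mathscr C$ satisfies *condition* (M) if $\bigcup_{A\in\mathscr C}A^k\times(\Omega\setminus A)^l$ is measurable in $\Omega^{k+l}$ for all $k,l\ge0$.

It is convenient to work with indices rather than points. Given $x\in\Omega^{\mathbb N}$, call a finite set $S\subset\mathbb N$ *shattered* if every $R\subset S$ has the form $\{i\in S;\ x_i\in A\}$ for some $A\in\mathscr C$. This forces the points $x_i$, $i\in S$, to be distinct. Thus $S$ is shattered with probability $v_{|S|}$, and $T_n$ is the largest cardinal of a shattered subset of $\{1,\ldots,n\}$. Likewise $\Delta_n$ is the cardinal of
$$\mathscr F_n=\{\{i\le n;\ x_i\in A\};\ A\in\mathscr C\}.$$
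For fixed $R\subset S$, condition (M) says that the existence of a suitable $A$ is an event. All the random variables below are functions of finitely many such events, and so are measurable.

Let $\phi:[1,\infty[\,\to\,]0,1]$ be continuous and non-increasing, and suppose that for some constant $c$,
$$\phi(t)\le c\,\phi(2t)\qquad(t\ge1).\tag{$*$}$$
The function $t/\phi(t)$ is continuous, strictly increasing and unbounded. So for $n\ge1/\phi(1)$ there is a unique $a_n$ with $n\phi(a_n)=a_n$, and $a_n\to\infty$. The choice $\phi(t)=1/t$ gives $a_n=\sqrt n$.

**Theorem 2** (Talagrand [11, Theorem 2]). *Assume* (M) *and* $(*)$. *The following are equivalent.*

(I) $\lim_n r_n/\phi(n)=0$.

(II) *For all* $\gamma>0$, $\lim_n P'(T_n\ge\gamma a_n)=0$.

(III) *For all* $\gamma>0$, $\lim_n P'(\ln\Delta_n\ge\gamma a_n)=0$.

The proof rests on the following inequality, in which $u^+=\max(u,0)$.

**Theorem 3.** *Assume* (M). *For all integers $n,k\ge1$,*
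$$v_k\,E\Big(1-\frac{T_n}{k}\Big)^+\le\frac{k}{n+1}\,v_{k-1}.$$

The proof of Theorem 2 passes through two further conditions, which we record.

**Corollary 4.** *Assume* (M) *and* $(*)$. *Conditions* (I)–(III) *are also equivalent to each of the following.*

(IV) *For all $\varepsilon>0$, we have $v_k\le\varepsilon\phi(k)v_{k-1}$ when $k$ is large enough.*

(V) $\lim_n a_n^{-1}\ln E\Delta_n=0$.

The equivalence of (III) and (V) can also be obtained from the concentration results of Boucheron, Lugosi and Massart [4], which we do not use.

Theorem 3 is proved in Sect. 3, and Theorem 2 and Corollary 4 in Sect. 4. Section 5 contains an example, which is not needed for the proofs.

## 3. Counting Results

A family of sets is *hereditary* if it contains all subsets of its members.

**Lemma 5.** *Let $\mathscr H$ be a nonempty hereditary family of subsets of a finite set $I$. Let $\mathscr H_j$ consist of its members of cardinal $j$, and let $T(B)$ be the largest cardinal of a member contained in $B$. Then for $k\ge1$,*
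$$\sum_{S\in\mathscr H_k}\big(k-T(I\setminus S)\big)^+\le k\,|\mathscr H_{k-1}|.$$

*Proof.* We may suppose that $\mathscr H_k$ is not empty, and we fix $J\in\mathscr H_k$. For each $S$, the set $J\setminus S$ belongs to $\mathscr H$ and lies in $I\setminus S$. Hence
$$\big(k-T(I\setminus S)\big)^+\le k-|J\setminus S|=|J\cap S|.$$
The sum of $|J\cap S|$ over $S\in\mathscr H_k$ is the number of pairs $(i,S)$ with $S\in\mathscr H_k$ and $i\in J\cap S$. The map $(i,S)\mapsto(i,S\setminus\{i\})$ sends these pairs one-to-one into $J\times\mathscr H_{k-1}$. ∎

*Proof of Theorem 3.* Apply Lemma 5 to the shattered subsets of $I=\{1,\ldots,n+k\}$, and take expectations. For a fixed set $S$ of cardinal $k$, the event that $S$ is shattered depends only on $(x_i)_{i\in S}$. The variable $T(I\setminus S)$ depends only on the other $n$ points, and has the law of $T_n$. By independence,
$$\binom{n+k}{k}\,v_k\,E(k-T_n)^+\le k\binom{n+k}{k-1}v_{k-1}.$$
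Now divide by $k\binom{n+k}{k}$, and note that $\binom{n+k}{k-1}\big/\binom{n+k}{k}=k/(n+1)$. ∎

We also need the classical refinement of Sauer's lemma associated with Alon [1] and Pajor [7]. For completeness we include the standard inductive proof.

**Lemma 6.** *A family $\mathscr F$ of subsets of a finite set $I$ shatters at least $|\mathscr F|$ subsets of $I$.*

*Proof.* We use induction on $|\mathscr F|$. A nonempty family shatters $\emptyset$, so we may suppose $|\mathscr F|\ge2$. Choose $i$ lying in some members of $\mathscr F$ but not in all, and split $\mathscr F$ into two smaller families accordingly. Neither of them shatters a set containing $i$. If one of them shatters $S$, so does $\mathscr F$. If both do, then $\mathscr F$ shatters $S\cup\{i\}$ as well. So the number of sets shattered by $\mathscr F$ is at least the sum of the corresponding numbers for the two parts. ∎

## 4. Proof of the Equivalences

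We start with three consequences of $(*)$. Necessarily $c\ge1$; put $\beta=\log_2c\ge0$. For $1\le s\le t$, let $q\ge0$ be the least integer with $2^qs\ge t$. Then $\phi(s)\le c^q\phi(2^qs)\le c^q\phi(t)$ and $2^q\le 2t/s$, so
$$\phi(s)\le(2t/s)^\beta\phi(t)\qquad(1\le s\le t).\tag{1}$$
Since $k^k/k!\le e^k$, it follows that
$$\prod_{j=1}^k\phi(j)\le\big((2e)^\beta\phi(k)\big)^k.\tag{2}$$
We also have
$$\phi(k)^k\le e^{\beta t}\phi(t)^k\qquad(k\ge1,\ t\ge1).\tag{3}$$
For $k\le t$ this follows from (1) and $2u\le e^u$. For $k>t$ it holds because $\phi$ is non-increasing.

*Proof that* (II) ⇒ (I). Fix $0<\varepsilon<1$. Given a large integer $k$, put
$$n=\Big\lfloor\frac{k}{\varepsilon\phi(k)}\Big\rfloor .$$
Then $n\ge k$ and $k/(n+1)\le\varepsilon\phi(k)$. Moreover $n\le(k/\varepsilon)/\phi(k/\varepsilon)$, which means that $a_n\le k/\varepsilon$. By (II) there is $m$ such that, for $k>m$,
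$$P'(T_n\ge k/2)\le P'(T_n\ge\varepsilon a_n/2)\le1/2 .$$
For these $k$ we have $E(1-T_n/k)^+\ge1/4$, and Theorem 3 gives
$$v_k\le4\varepsilon\phi(k)\,v_{k-1}\qquad(k>m).\tag{4}$$
Put $L=\prod_{j=1}^m(4\varepsilon\phi(j))^{-1}$. Iterating (4), and using $v_m\le1$ and (2), we find for $k>m$ that
$$v_k\le L\prod_{j=1}^k4\varepsilon\phi(j)\le L\big(4(2e)^\beta\varepsilon\phi(k)\big)^k .$$
Therefore $\limsup_k r_k/\phi(k)\le4(2e)^\beta\varepsilon$. As $\varepsilon$ is arbitrary, (I) holds.

*Proof that* (I) ⇒ (III). Fix $0<\varepsilon,\delta<1$. Choose $m$ with $r_k\le\varepsilon\phi(k)$ for $k\ge m$, and put $K=(\varepsilon\phi(m))^{-m}\ge1$. Then $v_k\le K(\varepsilon\phi(k))^k$ for all $k\ge1$, since the right side is at least $1$ when $k<m$. Lemma 6, applied to $\mathscr F_n$, bounds $\Delta_n$ by the number of shattered subsets of $\{1,\ldots,n\}$. So by (3), for any $t\ge1$,
$$E\Delta_n\le\sum_{k=0}^n\binom nk v_k\le Ke^{\beta t}\big(1+\varepsilon\phi(t)\big)^n\le K\exp\big(\beta t+\varepsilon n\phi(t)\big).$$
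When $\delta a_n\ge1$ we may take $t=\delta a_n$. By (1), $n\phi(t)\le(2/\delta)^\beta n\phi(a_n)=(2/\delta)^\beta a_n$. Hence
$$\ln E\Delta_n\le\ln K+\big(\beta\delta+\varepsilon(2/\delta)^\beta\big)a_n.\tag{5}$$
Divide by $a_n$, and let $n\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. Since $\Delta_n\ge1$, we obtain $\ln E\Delta_n=o(a_n)$. Markov's inequality now gives
$$P'(\ln\Delta_n\ge\gamma a_n)\le e^{-\gamma a_n}E\Delta_n\to0 .$$

*Proof that* (III) ⇒ (II). This is immediate from $\Delta_n\ge2^{T_n}$.

Theorem 2 is proved. So is Corollary 4, because the first argument went from (II) to (I) through (4), which is (IV), and the second went from (I) to (III) through (V). ∎

*Remarks.* (a) Apart from Lemma 6, we used only that shattering is a measurable, symmetric and hereditary property of tuples. The number of shattered subsets of $\{1,\ldots,n\}$ is at least $2^{T_n}$, and our bound for $E\Delta_n$ is really a bound for the expectation of this number. So the same proof gives (I) ⇔ (II) for any compatible sequence of sets in the sense of [11, Definition 12], which is Theorem 14 there.

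(b) The right side of (5) depends only on $\phi,\varepsilon,\delta,m$ and $n$, and not on $P$ or $\mathscr C$. Choosing $\delta$ and $\varepsilon$ with $\beta\delta+\varepsilon(2/\delta)^\beta\le\gamma/2$ gives $P'(\ln\Delta_n\ge\gamma a_n)\le Ke^{-\gamma a_n/2}$ whenever $\delta a_n\ge1$. This recovers the uniform statement [11, Proposition 15]. The applications to Donsker classes and to rates in the law of large numbers [11, Theorems 3 and 4] require further empirical process arguments, which we do not reprove.

## 5. An Example

Let $P$ be Lebesgue measure on $[0,1]$. Fix $0<p<1$ and an integer $d\ge0$, and let $\mathscr C$ consist of the finite sets having at most $d$ points outside $[0,p]$. The sets in Definition 1 are Borel, so (M) holds.

First take $d=0$ and $p=k/(2n)$, where $k\le n$. Then $v_k=p\,v_{k-1}$ and $ET_n=np=k/2$. The left side of the inequality in Theorem 3 is therefore at least $kv_{k-1}/(4n)$. So that inequality is sharp up to a factor $4$.

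Next take $d\ge1$, $k=4d\le n$ and $p=d/(2n)$. At most $d$ points of a shattered set lie outside $[0,p]$, and the expected number of sample points in $[0,p]$ is $d/2$. Markov's inequality gives $P'(T_n\ge k/2)\le1/2$. On the other hand $v_k\ge p^{k-d}$, so
$$r_k\ge\Big(\frac{k}{8n}\Big)^{3/4}.$$
Thus the hypothesis $P'(T_n\ge k/2)\le1/2$ for a single pair $(n,k)$ does not imply $r_k\le Ck/n$ with an absolute constant $C$. By Theorem 3 it does imply $v_k\le(4k/n)\,v_{k-1}$. This is why the proof estimates the successive ratios of the $v_k$, rather than $r_k$ directly.
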